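# Inequality Systems and Nonlinear Means

Claude

*Autonomous unpublished manuscript*

The arithmetic mean in König's convex-like condition is replaced by nonlinear means, one for each inequality. The means are monotone and of class $C^2$, with positive partial derivatives on the diagonal. For lower semicontinuous functions on a compact set, an explicit change of scale is shown to restore Ky Fan's convex-like condition, and the Helly number of any one such mean is shown to be $1$, $2$, or infinite. For means of class $C^{1,\alpha}$, $\alpha<1$, there may be no such scale, and every finite Helly number $k\geqslant 2$ occurs. A multiplier theorem for compact index sets is obtained and applied to programming.

In [17], Pomerol tests the consistency of an inequality system by integrating the inequalities against measures on the index set. No convexity is required of the index set, but the unknown must satisfy the condition (K1) of Fuchssteiner and König [5, 9], in which one weighted arithmetic mean serves for all the inequalities. This condition is not intrinsic: rescaling each inequality leaves the solutions unchanged and in general destroys (K1). Nor is there an evident reason why unrelated inequalities should share the same weights. We therefore ask what remains of the convexification method when each inequality has a mean of its own.

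Nonlinear means, and still weaker conditions, occur in the minimax theorems of Irle [6], Kindler [7], and Simons [19]. Those theorems need a companion hypothesis of concave type on the index set, and they produce no multipliers. Here no such hypothesis is made.

The first section attaches to every smooth mean a weight function and a scale. In Section II we prove that, on this scale, convexity with respect to the means implies ordinary convexity. Section III gives the multipliers and shows that they need only charge inequalities of equal weight. In Section IV we determine which smooth means can occur together in a minimal inconsistent system. In particular, on a compact set and under lower semicontinuity, pairwise consistency implies consistency unless some weight function is constant on an interval. The last section shows that the scale is optimal for constant weights, and that Hölder continuous derivatives are not enough.

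## I. Inequality Systems and Means

Let $C$, the index set, and $D$ be nonempty sets, and let $f\colon C\times D\to\mathbb R$. Compact spaces are Hausdorff, and l.s.c. (resp. u.s.c.) stands for lower (resp. upper) semicontinuous. Following [17], we consider the systems

$$\exists y\in D\quad\forall x\in C\quad f(x,y)\leqslant0,\tag{1}$$

$$\exists y\in D\quad\forall x\in C\quad f(x,y)<0,\tag{2}$$

and the condition

(K1) $\exists t\in\,]0,1[\ \ \forall(y_1,y_2)\in D^2\ \ \forall\varepsilon>0\ \ \exists y_3\in D\ \ \forall x\in C$

$$f(x,y_3)\leqslant tf(x,y_1)+(1-t)f(x,y_2)+\varepsilon.$$

When this holds for every $t$ and with $\varepsilon=0$, $f$ is *convex-like* on $D$ in the sense of Ky Fan [11]. We shall use the following result.

THEOREM 1.1 (Pomerol [17, Theorem 4.2]). *Let $C$ be compact, let each $f(\cdot,y)$ be bounded and u.s.c., and let* (K1) *hold. Then* (2) *is inconsistent if and only if some Radon probability measure $\mu$ on $C$ satisfies $\int_C f(x,y)\,d\mu(x)\geqslant0$ for all $y\in D$.*

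DEFINITION 1.2. A *mean* is a continuous function $M\colon\mathbb R^2\to\mathbb R$, nondecreasing in each variable, with $M(a,a)=a$. It is *smooth* if it is of class $C^2$ and its *weight* $\theta(a)=\partial_1M(a,a)$ lies in $]0,1[$ for every $a$. Setting $w=\theta(1-\theta)$, we define the *scale* $\varphi$ of a smooth mean by

$$\varphi(0)=0,\qquad \varphi'(a)=w(a)\exp\left(-\int_0^a\frac{\partial_{12}M(u,u)}{w(u)}\,du\right).$$

Thus $\varphi$ is of class $C^2$, $\varphi'>0$, and

$$w(a)\,\frac{\varphi''(a)}{\varphi'(a)}=w'(a)-\partial_{12}M(a,a).\tag{3}$$

Given a family of means $(M_x)_{x\in C}$, we replace (K1) by

(KM) $\forall(y_1,y_2)\in D^2\ \ \forall\varepsilon>0\ \ \exists y_3\in D\ \ \forall x\in C$

$$f(x,y_3)\leqslant M_x\big(f(x,y_1),f(x,y_2)\big)+\varepsilon.$$

The weight and the scale of $M_x$ are written $\theta_x$ and $\varphi_x$. Nonzero right-hand sides bring nothing new. Indeed, subtracting $c$ from $f(x,\cdot)$ replaces $M_x(a,b)$ by $M_x(a+c,b+c)-c$. The weight of this mean is $\theta_x(\cdot+c)$, and its scale is a positive multiple of $\varphi_x(\cdot+c)-\varphi_x(c)$.

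We give the set $\mathfrak M$ of smooth means the topology of locally uniform convergence of the derivatives of order at most two. Then $\theta,\varphi,\varphi',\varphi''$ are continuous functions of $(M,a)\in\mathfrak M\times\mathbb R$. The family $(M_x)$ is called *uniform* if it lies in a compact subset of $\mathfrak M$. Finite families and constant families of smooth means are uniform, and so are continuous families indexed by a compact space.

Let $B(C)$ be the space of bounded real functions on $C$ with the sup norm. We introduce the set

$$A=\{a\in B(C)\mid\forall\varepsilon>0\ \ \exists y\in D\ \ f(\cdot,y)\leqslant a+\varepsilon\}.$$

It is closed and contains every majorant in $B(C)$ of each of its elements. Hence $a$ is interior to $A$ exactly when $a-\eta\in A$ for some constant $\eta>0$. For $a,b\in B(C)$ we write $M(a,b)$ for the function $x\mapsto M_x(a(x),b(x))$.

LEMMA 1.3. *Let* (KM) *hold and let each $f(\cdot,y)$ be bounded. If $C$ is finite, or if the family of means is uniform, then $M(a,b)\in A$ for all $a,b\in A$.*

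*Proof.* Choose $y_1,y_2$ with $f(\cdot,y_1)\leqslant a+\varepsilon$ and $f(\cdot,y_2)\leqslant b+\varepsilon$. By (KM) and monotonicity, some $y_3$ satisfies $f(\cdot,y_3)\leqslant M(a+\varepsilon,b+\varepsilon)+\varepsilon$. The means are uniformly equicontinuous on bounded sets, so the right-hand side tends to $M(a,b)$ in $B(C)$ as $\varepsilon\to0$. Q.E.D.

## II. Change of Scale

The weights of the means may differ from one inequality to another and from one level to another. The composition

$$G(c,a,b)=M\big(M(c,a),M(b,c)\big)$$

gives $a$ and $b$ equal weight on the diagonal, whatever $\theta$ may be. Its second-order term is governed by the scale.

LEMMA 2.1. *Let $M$ be a smooth mean, let $z$ be a real function of class $C^2$ near $0$, and set $c=z(0)$ and $F(h)=G(c,z(h),z(-h))$. Then*

$$F(0)=c,\qquad F'(0)=0,\qquad F''(0)=\frac{2w(c)}{\varphi'(c)}\,(\varphi\circ z)''(0).$$

*Proof.* Write $\theta=\theta(c)$, $s=1-\theta$, $p=z'(0)$, $q=z''(0)$, and $M_{ij}=\partial_{ij}M(c,c)$. Differentiating $\partial_1M(a,a)=\theta(a)$ and $\partial_2M(a,a)=1-\theta(a)$ gives

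$$M_{11}=\theta'-M_{12},\qquad M_{22}=-\theta'-M_{12}.\tag{4}$$

The functions $U(h)=M(c,z(h))$ and $V(h)=M(z(-h),c)$ satisfy

$$U'(0)=sp,\quad V'(0)=-\theta p,\quad U''(0)=sq+M_{22}p^2,\quad V''(0)=\theta q+M_{11}p^2.$$

Since $F=M(U,V)$, we get $F'(0)=\theta sp-s\theta p=0$ and

$$F''(0)=2\theta sq+\big[(s+s^2)M_{11}-2\theta sM_{12}+(\theta+\theta^2)M_{22}\big]p^2.$$

By (4) the bracket equals $2(s-\theta)\theta'-2M_{12}=2(w'-M_{12})$. By (3), therefore, $F''(0)=2w\,(q+p^2\varphi''/\varphi')$. Q.E.D.

THEOREM 2.2. *Let* (KM) *hold for a uniform family of smooth means, and let each $f(\cdot,y)$ be bounded. For all $a,b\in A$ and $\tau\in[0,1]$, the function*

$$x\longmapsto\varphi_x^{-1}\big((1-\tau)\varphi_x(a(x))+\tau\varphi_x(b(x))\big)\tag{5}$$

*belongs to $A$. In particular $(x,y)\mapsto\varphi_x(f(x,y))$ satisfies* (K1), *with any $t\in\,]0,1[$.*

*Proof.* Let $\mathfrak K\subset\mathfrak M$ be a compact set containing the family, and let $\|a\|,\|b\|\leqslant R$. On $\mathfrak K\times[-R,R+1]$ the derivative $\varphi'$ lies between two positive constants. Let $d>0$ be the minimum over $\mathfrak K$ of $\varphi(R+1)-\varphi(R)$, and fix $0<\delta<d$. For $r,\tau\in[0,1]$ define $z_{r,\tau}\in B(C)$ by

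$$\varphi_x(z_{r,\tau}(x))=(1-r)\big[(1-\tau)\varphi_x(a(x))+\tau\varphi_x(b(x))+\delta\tau(1-\tau)\big]+r\varphi_x(R+1).\tag{6}$$

The right-hand side lies between $\varphi_x(-R)$ and $\varphi_x(R+1)$. Thus $z_{r,\tau}$ is well defined, and it depends continuously on $(r,\tau)$ in norm. The set

$$E=\{r\in[0,1]\mid\forall\tau\in[0,1]\ \ z_{r,\tau}\in A\}$$

is closed and contains $1$.

We claim that if $r\in E$ and $r>0$, then every $z_{r,\tau}$ is interior to $A$. For $r=1$ this follows from $z_{1,\tau}=R+1\geqslant a+1$. For $\tau=0$ we have $\varphi_x(z_{r,0}(x))\geqslant\varphi_x(a(x))+rd$, so that $z_{r,0}$ exceeds $a$ by at least a positive constant. The case $\tau=1$ is the same with $b$.

Now fix $r,\tau\in\,]0,1[$. For $\pi=(M,\alpha,\beta)\in\mathfrak K\times[-R,R]^2$, let $\zeta_\pi$ be the real function of the second parameter obtained from (6) by putting $M,\alpha,\beta$ in place of $M_x,a(x),b(x)$. Then $(\varphi\circ\zeta_\pi)''=-2(1-r)\delta$. Set

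$$F_\pi(h)=G\big(\zeta_\pi(\tau),\zeta_\pi(\tau+h),\zeta_\pi(\tau-h)\big).$$

By Lemma 2.1, $F_\pi'(0)=0$ and $F_\pi''(0)<0$. Moreover $F''_\pi(h)$ is continuous in $(\pi,h)$, and $\pi$ ranges over a compact set. By Taylor's formula there are $h,\eta>0$ such that $F_\pi(h)\leqslant\zeta_\pi(\tau)-\eta$ for all $\pi$. Consequently

$$M\big(M(z_{r,\tau},z_{r,\tau+h}),M(z_{r,\tau-h},z_{r,\tau})\big)\leqslant z_{r,\tau}-\eta.$$

When $r\in E$ the left-hand side belongs to $A$ (Lemma 1.3), and the claim is proved.

Since $[0,1]$ is compact, the claim shows that $E$ is a neighborhood in $[0,1]$ of each of its positive elements. Hence $\min E=0$. Letting $\delta\to0$ in $z_{0,\tau}$, we find that (5) belongs to $A$. For the last statement take $a=f(\cdot,y_1)$ and $b=f(\cdot,y_2)$, and use the upper bound on $\varphi'$. Q.E.D.

COROLLARY 2.3. *Let $D$ be compact, let each $f(x,\cdot)$ be l.s.c., and let* (KM) *hold for an arbitrary family of smooth means. Then $(x,y)\mapsto\varphi_x(f(x,y))$ is convex-like on $D$.*

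*Proof.* Fix $y_1,y_2,t$. The sets

$$\{y\in D\mid\varphi_x(f(x,y))\leqslant t\varphi_x(f(x,y_1))+(1-t)\varphi_x(f(x,y_2))+\varepsilon\}\qquad(x\in C,\ \varepsilon>0)$$

are closed. They have the finite intersection property by Theorem 2.2, applied to the finite subsets of $C$. Q.E.D.

EXAMPLE 2.4. (a) Let $M(a,b)=\frac12(a+b)+\omega(a-b)$ with $\omega(h)=h^4/(4+4h^4)$. The scale is linear. Hence, when each $f(\cdot,y)$ is bounded, (KM) implies (K1), although $M$ exceeds the arithmetic mean off the diagonal.

(b) Let $p,q$ be of class $C^2$ with positive derivatives, and let $M(a,b)=(p+q)^{-1}(p(a)+q(b))$ be the associated Matkowski mean (see [8]). Then $\theta=p'/(p'+q')$, and $\varphi'$ is proportional to $p'q'/(p'+q')$.

*Remark* 2.5. For quasi-arithmetic means, Theorem 2.2 reduces by substitution to the classical case. Its content is that the means need not be of that form. By Corollary 2.3, Ky Fan's consistency theorem ([12], [17, Corollary 4.5]) applies to the rescaled inequalities.

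The composition $G$ is von Neumann's device for making a biased coin fair [15]. For weighted arithmetic means it gives the identity by which Daróczy and Páles [4] pass from $t$-convexity to Jensen convexity. Kiss and Páles [8] develop that identity for nonlinear means acting on the argument of a function of one variable. The parabola in (6) is borrowed from Schwarz's classical argument on symmetric second derivatives; compare Nikodem and Páles [16].

## III. Convexification and Application to Programming

In this section $C$ is compact, each $f(\cdot,y)$ is bounded and u.s.c., the map $x\mapsto M_x$ is continuous from $C$ into $\mathfrak M$, and (KM) holds. No topology is needed on $D$.

THEOREM 3.1. *Suppose that $v=\inf_{y\in D}\max_{x\in C}f(x,y)$ is finite. There is a Radon probability measure $\mu$ on $C$ such that*

(i) $\forall y\in D\quad\int_C\big[\varphi_x(f(x,y))-\varphi_x(v)\big]\,d\mu(x)\geqslant0$;

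(ii) *the function $x\mapsto\theta_x(v)$ is constant on the support of $\mu$.*

*Proof.* The function $g(x,y)=\varphi_x(f(x,y))-\varphi_x(v)$ is bounded and u.s.c. in $x$, and it satisfies (K1) by Theorem 2.2. The system (2) is inconsistent for $g$. By Theorem 1.1 the set $\mathfrak N$ of probability measures satisfying (i) is nonempty. It is convex, and it is weak\* compact because $\mu\mapsto\int g(x,y)\,d\mu(x)$ is u.s.c. Let $\mu$ be an extreme point of $\mathfrak N$. The definition of $A$ shows that every Borel function $u\in A$ satisfies

$$\int_C\big[\varphi_x(u(x))-\varphi_x(v)\big]\,d\mu(x)\geqslant0.\tag{7}$$

Fix $y$, and for $0<\tau<1$ define $z_\tau$ by $\varphi_x(z_\tau(x))=\varphi_x(v)+\tau g(x,y)$. The constant $v$ belongs to $A$. Hence $z_\tau\in A$ by Theorem 2.2, and $u_\tau=M(z_\tau,v)\in A$ by Lemma 1.3. Both functions are u.s.c.

The quotient $\tau^{-1}[\varphi_x(u_\tau(x))-\varphi_x(v)]$ is bounded in absolute value by $|g(x,y)|$, and it tends to $\theta_x(v)g(x,y)$ as $\tau\to0$. Applying (7) and dominated convergence, and then doing the same with $M(v,z_\tau)$, we obtain

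$$\int_C\theta_x(v)g(x,y)\,d\mu(x)\geqslant0,\qquad\int_C(1-\theta_x(v))g(x,y)\,d\mu(x)\geqslant0.$$

Thus the measures $\theta_x(v)\,d\mu(x)$ and $(1-\theta_x(v))\,d\mu(x)$, once normalized, belong to $\mathfrak N$. Since $\mu$ is a proper convex combination of them, both coincide with $\mu$. So $\theta_x(v)$ is constant almost everywhere, and (ii) follows by continuity. Q.E.D.

COROLLARY 3.2. *The system* (2) *is consistent if and only if, for every Radon probability measure $\mu$ on $C$, some $y\in D$ satisfies $\int_C\varphi_x(f(x,y))\,d\mu(x)<0$.*

*Proof.* Necessity is clear, since $\varphi_x$ preserves signs. If (2) is inconsistent, then $0\leqslant v<+\infty$ and Theorem 3.1(i) applies. Q.E.D.

Consider now the program

$$(\mathrm Q)\qquad\text{minimize } f_0(y)\quad\text{subject to}\quad y\in D,\quad\forall x\in C\ \ f(x,y)\leqslant0.$$

We suppose that (KM) still holds when the real function $f_0$ is adjoined to the system with a smooth mean $M_0$, of weight $\theta_0$ and scale $\varphi_0$.

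PROPOSITION 3.3. *If the value $\gamma$ of* (Q) *is finite and* (2) *is consistent, then*

$$\varphi_0(\gamma)=\max_{\mu\geqslant0}\ \inf_{y\in D}\left(\varphi_0(f_0(y))+\int_C\varphi_x(f(x,y))\,d\mu(x)\right),$$

*where $\mu$ ranges over the positive Radon measures. The maximum is attained at a measure carried by $\{x\in C\mid\theta_x(0)=\theta_0(\gamma)\}$.*

*Proof.* Testing with feasible points shows that each infimum is at most $\varphi_0(\gamma)$. Adjoin to $C$ an isolated point $x_0$ carrying the function $f_0-\gamma$ and the translated mean. The enlarged system has $v=0$. The measure given by Theorem 3.1 charges $x_0$, for otherwise a solution of (2) would contradict (i). Its restriction to $C$, multiplied by a suitable positive constant, attains the value $\varphi_0(\gamma)$, and (ii) locates its support. Q.E.D.

*Remark* 3.4. Corollary 3.2 and Proposition 3.3 extend Theorem 4.2 and Proposition 6.10 of [17], and with them the theorem of Ky Fan, Glicksberg, and Hoffman [13]. They are not contained in the theorems of the alternative of Stefanescu [20] and Bachir [2], whose multipliers act on $f$ itself. For instance, the two functions $\log(1\pm y)$ on $[-\frac12,\frac12]$ satisfy (KM) with $M(a,b)=\log\frac12(e^a+e^b)$ and are never both negative, yet each of their convex combinations takes negative values.

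By Proposition 3.3, all constraints with $\theta_x(0)\neq\theta_0(\gamma)$ can be deleted without changing the value of (Q). The extreme point argument behind this is the one used by de Branges [3] for the Stone–Weierstrass theorem. For the linear means $\theta_xa+(1-\theta_x)b$, assertion (ii) of Theorem 3.1 is a one-sided form of the localization theorems of approximation theory; see Prolla [18].

## IV. Helly-Type Theorems

By a *system over* the means $(M_1,\dots,M_m)$ we understand a system

$$f_i(y)\leqslant c_i\qquad(1\leqslant i\leqslant m),$$

where the $f_i$ are l.s.c. on a compact set $D$ and satisfy (KM) with these means. It is *irreducible* if it is inconsistent while all its proper subsystems are consistent.

By compactness, $A=\{a\in\mathbb R^m\mid\exists y\ \forall i\ f_i(y)\leqslant a_i\}$. We denote by $e_1,\dots,e_m$ the canonical basis and by $\mathbf 1$ its sum. For an irreducible system we set

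$$S=\{a\in\partial A\mid\forall i\ \ a_i>c_i\}.$$

This set is nonempty, since it contains $c+v\mathbf 1$ with $v=\min_y\max_i(f_i(y)-c_i)>0$.

LEMMA 4.1. *Consider an irreducible system over $m\geqslant2$ smooth means, and let $a\in S$. Then:*

(i) $\theta_1(a_1)=\cdots=\theta_m(a_m)$;

(ii) *$a$ is a minimal element of $A$ for the coordinatewise order*;

(iii) *for every index $k$ and every $\eta>0$, each point $a'$ sufficiently close to $a$ agrees outside the $k$th coordinate with a point $a''\in S$ such that $|a''_k-a_k|\leqslant\eta$.*

*Proof.* Since $a\in\partial A$, we have $\min_y\max_i(f_i(y)-a_i)=0$. Theorem 3.1, applied to the functions $f_i-a_i$, gives numbers $\lambda_i\geqslant0$, not all zero, such that

$$\forall b\in A\qquad\sum_{i=1}^m\lambda_i\big[\varphi_i(b_i)-\varphi_i(a_i)\big]\geqslant0,\tag{8}$$

and such that $\theta_i(a_i)$ is the same for all $i$ with $\lambda_i>0$. For each $j$, irreducibility provides $b\in A$ with $b_i\leqslant c_i<a_i$ for all $i\neq j$. By (8) this forces $\lambda_j>0$. Both (i) and (ii) follow.

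To prove (iii) we may take $\eta<a_k-c_k$ and $a'_k=a_k$. By (ii), $a-\eta e_k\notin A$. The point $a+\eta e_k$ belongs to $A$ and is not minimal, so it is not in $S$; it is therefore interior to $A$. For $a'$ close to $a$, the segment from $a'-\eta e_k$ to $a'+\eta e_k$ thus joins the complement of $A$ to $A$. It meets $\partial A$ at a point of $S$. Q.E.D.

LEMMA 4.2. *Let $m\geqslant2$, $t\in\,]0,1[$, and $L>0$. Suppose that the functions $N_i$ satisfy*

$$N_i(a,b)\geqslant ta+(1-t)b-\tfrac14Lt(1-t)(a-b)^2$$

*for $a,b$ near $c_i$. If $r$ is small enough, the functions $f_i(y)=c_i+y_i+L|y|^2$ on $D=\{y\in\mathbb R^m\mid\sum y_i=0,\ |y|\leqslant r\}$ satisfy*

$$f_i(ty+(1-t)y')\leqslant N_i(f_i(y),f_i(y'))\qquad(y,y'\in D).$$

*Proof.* The left-hand side equals $tf_i(y)+(1-t)f_i(y')-Lt(1-t)|y-y'|^2$. When $2Lr\leqslant1$ we also have $|f_i(y)-f_i(y')|\leqslant2|y-y'|$. Q.E.D.

THEOREM 4.3. *Let $M_1,\dots,M_m$ be smooth means.*

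(i) *For $m\geqslant3$, an irreducible system over these means exists if and only if there are a number $t$ and nonempty open intervals $I_1,\dots,I_m$ such that $\theta_i=t$ on $I_i$ for every $i$.*

(ii) *For $m=2$, it exists if and only if some continuous strictly decreasing function $g$ on an interval $[\alpha,\beta]$, $\alpha<\beta$, satisfies*

$$g(M_1(a,b))\leqslant M_2(g(a),g(b))\qquad(a,b\in[\alpha,\beta]).\tag{9}$$

*Every such $g$ satisfies $\theta_1=\theta_2\circ g$.*

*Proof.* (i) Take an irreducible system, a point $a\in S$, and two indices $i\neq j$. Choose a third index $k$. By Lemma 4.1(iii) and (i), we have $\theta_i(a'_i)=\theta_j(a'_j)$ for all $(a'_i,a'_j)$ near $(a_i,a_j)$. Hence $\theta_i$ is constant near $a_i$, and the constant does not depend on $i$.

Conversely, pick $c_i\in I_i$. Taylor's formula at $(a,a)$ gives $M_i(a,b)=ta+(1-t)b+O((a-b)^2)$ for $a,b$ near $c_i$. So Lemma 4.2 applies to $N_i=M_i$ when $L$ is large, and its functions $f_i$ satisfy (KM). Since $\sum_i(f_i-c_i)\geqslant0$ on $D$, the system $f_i\leqslant c_i-s/2$ is inconsistent for every $s>0$. At $y=s(me_j-\mathbf 1)$ we have

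$$f_i(y)=c_i-s+Lm(m-1)s^2\qquad(i\neq j).$$

The system is therefore irreducible for small $s$.

(ii) For an irreducible system, Lemma 4.1(ii) and (iii) show that $S$ is the graph of a continuous strictly decreasing function $g$ on an open set. Let $[\alpha,\beta]$ lie in this set. For $a,b\in[\alpha,\beta]$ the point $(M_1(a,b),M_2(g(a),g(b)))$ belongs to $A$, and (9) follows from the minimality of the points of $S$.

Conversely, given $g$, take $D=[\alpha,\beta]$, $f_1(y)=y$, and $f_2(y)=g(y)$. Then (KM) holds with $y_3=M_1(y_1,y_2)$, and the system $f_1\leqslant\alpha$, $f_2\leqslant g(\beta)$ is irreducible. Its set $S$ contains $(a,g(a))$ for $\alpha<a<\beta$. Lemma 4.1(i) and continuity give $\theta_1=\theta_2\circ g$. Q.E.D.

COROLLARY 4.4. *Let $C$ be arbitrary and $D$ compact. Let each $f(x,\cdot)$ be l.s.c., and let* (KM) *hold with smooth means.*

(i) *If no $\theta_x$ is constant on a nonempty open interval, then* (1) *is consistent as soon as any two of its inequalities have a common solution.*

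(ii) *If the $\theta_x$ are all strictly increasing, or all strictly decreasing, then one point of $D$ minimizes all the functions $f(x,\cdot)$. In particular*

$$\min_{y\in D}\sup_{x\in C}f(x,y)=\sup_{x\in C}\min_{y\in D}f(x,y).$$

(iii) *If each $\theta_x$ is a constant, then* (1) *is consistent as soon as, for every $t$, the subsystem indexed by $\{x\mid\theta_x=t\}$ is consistent.*

*Proof.* By compactness, any inconsistent system $f(x,y)\leqslant c_x$ contains a finite irreducible subsystem. Thus (i) follows from Theorem 4.3(i), and (iii) from Lemma 4.1(i).

Under the hypothesis of (ii), the identity $\theta_1=\theta_2\circ g$ is also impossible for strictly decreasing $g$. Every irreducible subsystem then consists of one inequality. It remains to take $c_x=\min_yf(x,y)$. Q.E.D.

We call *Helly number* of a mean $M$, smooth or not, the supremum $H(M)$ of the integers $m$ for which an irreducible system over $m$ copies of $M$ exists. Theorem 4.3 gives at once:

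COROLLARY 4.5. *The Helly number of a smooth mean is $1$, $2$, or $+\infty$. It is infinite if and only if the weight is constant on some nonempty open interval.*

EXAMPLE 4.6. The arithmetic mean has $H=+\infty$. The mean $z=M(a,b)$ defined by $2z+e^z=a+b+e^b$ has the strictly decreasing weight $1/(2+e^a)$, so that $H=1$. The mean defined by $2z+z^3=a+b+b^3$ has weight $1/(2+3a^2)$, and $g(a)=-a$ satisfies (9); hence $H=2$.

*Remark* 4.7. Inequality (9) is the convexity with respect to two means introduced by Aumann [1]. For two weighted arithmetic means it was studied by Kuhn [10] and by Matkowski and Pycia [14]. In that case it is known that continuous solutions are constant unless the two weights agree. The identity $\theta_1=\theta_2\circ g$ is a nonlinear counterpart of this fact.

## V. Sharpness of the Results

Let $M$ be a mean. A strictly increasing function $\psi\colon\mathbb R\to\mathbb R$ will be called *admissible* for $M$ if $\psi\circ f$ is convex-like whenever $D$ is compact, each $f(x,\cdot)$ is l.s.c., and (KM) holds with $M_x=M$ for all $x$. By Corollary 2.3 the scale of a smooth mean is admissible.

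PROPOSITION 5.1. *Let $M$ be a smooth mean of constant weight, for instance a symmetric one. A continuous strictly increasing function $\psi$ is admissible for $M$ if and only if $\psi\circ\varphi^{-1}$ is convex on $\varphi(\mathbb R)$.*

*Proof.* Sufficiency holds because an increasing convex function of a convex-like function is convex-like.

For necessity, let $t$ be the weight, set $\chi=\psi\circ\varphi^{-1}$, and define $N$ by $N(\varphi(a),\varphi(b))=\varphi(M(a,b))$. Differentiating this identity twice in $b$ and using (3) and (4), we find $\partial_2N=1-t$ and $\partial_{22}N=0$ on the diagonal. Hence Lemma 4.2 applies with $m=2$, $N_1=N_2=N$, $c_1=c_2=c$, for every $c\in\varphi(\mathbb R)$ and every $L>0$.

The functions $\varphi^{-1}\circ f_i$ satisfy (KM), so the pair $\chi\circ f_i$ is convex-like. Apply this to the points $(s,-s)$ and $(-s,s)$ with equal weights. As $\max(f_1,f_2)\geqslant c$ on $D$, we get for small $s$

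$$2\chi(c)\leqslant\chi(c+s+2Ls^2)+\chi(c-s+2Ls^2).\tag{10}$$

If $\chi$ is not convex, it exceeds its chord $\ell$ somewhere on an interval $[u_0,u_1]$. For small $\kappa>0$, the function $\chi(u)-\ell(u)-\kappa(u-u_0)(u_1-u)$ then attains its maximum at an interior point $c$. So there is a quadratic polynomial $p$ with $p''=-2\kappa$, $p(c)=\chi(c)$, and $p\geqslant\chi$ near $c$. Now (10) gives $4Lp'(c)-2\kappa\geqslant0$ for every $L>0$, which is impossible. Q.E.D.

THEOREM 5.2. *Let $0<\alpha<1$. Among the symmetric means whose first partial derivatives lie in $[\frac14,\frac34]$ and are Hölder continuous of exponent $\alpha$, there exist:*

(i) *a mean for which no function is admissible*;

(ii) *for each integer $k\geqslant2$, a mean of Helly number exactly $k$.*

*Proof.* We take $M(a,b)=\frac12(a+b)+\omega(a-b)$, where $\omega$ is even, $\omega(0)=0$, and

$$\omega(h)=|h|^{1+\alpha}\sigma(\log_q|h|)$$

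for small $h\neq0$. Here $q>1$ and $\sigma$ is periodic of class $C^2$. Near $0$ we have $\omega'=O(|h|^\alpha)$ and $\omega''=O(|h|^{\alpha-1})$. After multiplication by a nonnegative even cut-off function, rescaled to have small support, $\omega'$ is Hölder continuous of exponent $\alpha$ and $|\omega'|\leqslant\frac14$.

(i) Take $\sigma=1$. For $c\in\mathbb R$ and $K\geqslant0$ consider $f_\pm(y)=c\pm y-Ky^2$ on $[-r,r]$, where $4Kr\leqslant1$. For either sign, the difference $h=f_\pm(y_1)-f_\pm(y_2)$ satisfies $\frac12|y_1-y_2|\leqslant|h|\leqslant3r$. Therefore

$$f_\pm\Big(\frac{y_1+y_2}2\Big)-\frac{f_\pm(y_1)+f_\pm(y_2)}2=\frac K4(y_1-y_2)^2\leqslant Kh^2\leqslant\omega(h)$$

if $r$ is small, and for every $r$ if $K=0$. So (KM) holds. Since $\max(f_+,f_-)\geqslant c$, an admissible $\psi$ would satisfy

$$2\psi(c)\leqslant\psi(c+s-Ks^2)+\psi(c-s-Ks^2)\qquad(|s|\leqslant r).$$

The case $K=0$ shows that the monotone function $\psi$ is midpoint convex, hence convex. It then has a second-order expansion at some point $c$, where $\psi'(c)>0$. The inequality gives $\psi''(c)\geqslant2K\psi'(c)$ for all $K$, a contradiction.

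(ii) Set

$$\kappa=\frac k{k+1},\qquad\delta=\frac1{4(k+1)},\qquad q=k^{2(k+1)},\qquad\eta=q^{-k}k^{-3},$$

so that $\kappa+2\delta=1-2\delta$ and $q^{2\delta}=k$. Choose $\sigma$ of period $k$, with values in $[-\eta,1]$, negative on $[0,\kappa]$, and equal to $1$ outside $Z=k\mathbb Z+\,]-\delta,\kappa+\delta[$.

*We first show that $H(M)\geqslant k$.* Let $h\in\mathbb R^k$ be small and nonzero, with $\sum q^ih_i=0$. Let $U=\max_l q^l|h_l|$ be attained at $i$. Some $j\neq i$ satisfies $q^j|h_j|\geqslant U/k$. If $\log_q|h_i|$ and $\log_q|h_j|$ were both in $Z$, then $\log_q(q^i|h_i|)$ and $\log_q(q^j|h_j|)$ would differ by more than $2\delta$, because $i-j\notin k\mathbb Z$. This would contradict $q^{2\delta}=k$.

Hence one term of $\sum q^l\omega(h_l)$ is at least $q^{-k}k^{-2}U^{1+\alpha}$. Every term is at least $-\eta U^{1+\alpha}$, and consequently

$$\sum_{l=1}^kq^l\omega(h_l)\geqslant0.\tag{11}$$

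Take $D=\{y\in[-r,r]^k\mid\sum q^iy_i=0\}$ with $r$ small, and $f_i(y)=y_i$. For $y,y'\in D$, the point $z=M(y,y')$ lies in $[-r,r]^k$ and satisfies $\sum q^iz_i\geqslant0$ by (11). The segment from $z$ to $-r\mathbf 1$ meets $D$ at a point below $z$, so (KM) holds. The system $y_i\leqslant-\varepsilon$ $(1\leqslant i\leqslant k)$ is irreducible for small $\varepsilon>0$.

*We now show that $H(M)\leqslant k$.* Suppose that an irreducible system has $m>k$ inequalities. Take $a^0\in S$, and let $a$ be a point of $\partial A$ nearest to the interior point $a^0+r\mathbf 1$. For small $r>0$ we have $a\in S$. The set $A$ contains a Euclidean ball with $a$ on its boundary; that is, for some unit vector $\lambda$ and some $\rho>0$,

$$|z|^2\leqslant2\rho\langle\lambda,z\rangle\quad\Longrightarrow\quad a+z\in A.\tag{12}$$

Since $a\in\partial A$, no point of $A$ is strictly below $a$ in every coordinate.

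Let us check that every $\lambda_j$ is positive. If $\lambda_j<0$, then $a-se_j$ is interior to $A$ for small $s>0$, and so is $a$. Thus $\lambda\geqslant0$. Suppose that $\lambda_j=0$. Choose $b^0\in A$ with $b^0_i<a_i$ for all $i\neq j$, and set $b^{n+1}=M(b^n,a)\in A$. Each coordinate $h_n=b^n_i-a_i$ obeys $h_{n+1}=\frac12h_n+\omega(h_n)$. If $h_0\neq0$, the ratio $h_{n+1}/h_n$ lies in $[\frac14,\frac34]$ and equals $\frac12(1+O(|h_n|^\alpha))$. It follows that $2^n(b^n-a)$ converges to a vector $d$ with $d_i<0$ for $i\neq j$.

Then $\langle\lambda,d+\varepsilon\mathbf 1\rangle<0$ for some $\varepsilon>0$. By (12), $p^n=a-2^{-n}(d+\varepsilon\mathbf 1)$ belongs to $A$ for large $n$. But

$$M(b^n,p^n)=a-2^{-n-1}\varepsilon\mathbf 1+o(2^{-n})$$

is then a point of $A$ strictly below $a$. So all the $\lambda_j$ are positive.

Since $m\geqslant k+1$, two of the numbers $\log_q\lambda_l$, with indices $i\neq j$ say, are at distance at most $\kappa$ modulo $k$. There is therefore $s>0$ such that $\log_q(s/\lambda_i)$ and $\log_q(s/\lambda_j)$ both lie in $k\mathbb Z+[0,\kappa]$. Set

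$$\tau_n=q^{-kn},\qquad u^n=\tau_ns\,(e_i/\lambda_i-e_j/\lambda_j).$$

Then $\langle\lambda,u^n\rangle=0$. For large $n$, the periodicity of $\sigma$ shows that the vector $(\omega(u^n_l))_l$ equals $\tau_n^{1+\alpha}\nu$, where $\nu$ is fixed, $\nu_i,\nu_j<0$, and the other coordinates of $\nu$ vanish.

Choose $\varepsilon>0$ with $\langle\lambda,\nu+\varepsilon\mathbf 1\rangle<0$, and set

$$z^n_\pm=-\tau_n^{1+\alpha}(\nu+\varepsilon\mathbf 1)\pm\tfrac12u^n.$$

We have $|z^n_\pm|^2=O(\tau_n^2)$, whereas $\langle\lambda,z^n_\pm\rangle$ is a fixed positive multiple of $\tau_n^{1+\alpha}$. As $\alpha<1$, (12) gives $a+z^n_\pm\in A$ for large $n$. Hence

$$M(a+z^n_+,a+z^n_-)=a-\varepsilon\tau_n^{1+\alpha}\mathbf 1$$

belongs to $A$, a contradiction. Q.E.D.

*Remark* 5.3. The restriction $\alpha<1$ is necessary. Suppose that $M$ has locally Lipschitz first derivatives and that $0<\theta<1$. There is a continuous function $K$ such that

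$$G(c,c+u,c+u')\leqslant c+w(c)(u+u')+\tfrac12K(c)(u^2+u'^2)\qquad(|u|,|u'|\leqslant1).$$

Define $\varphi$ by $\varphi(0)=0$, $\varphi'(0)=1$, and $w\varphi''=K\varphi'$. With the notation of Lemma 2.1,

$$F(h)\leqslant c+\frac{w(c)}{\varphi'(c)}(\varphi\circ z)''(0)\,h^2+o(h^2),$$

uniformly over the curves $\zeta_\pi$. For finitely many translates of $M$, this inequality can replace Lemma 2.1 in the proof of Theorem 2.2, and so $\varphi$ is admissible. The proofs leading to Corollary 4.5 use, in addition, only first derivatives of $M$ and the quadratic Taylor estimate, which is still valid. The Helly number of such a mean is therefore again $1$, $2$, or $+\infty$.

## References

1. G. AUMANN, Konvexe Funktionen und die Induktion bei Ungleichungen zwischen Mittelwerten, *Sitzungsber. Bayer. Akad. Wiss. Math.-Natur. Abt.* (1933), 403–415.
2. M. BACHIR, Some new minimax theorems for generalized convexity, arXiv:2406.16290, 2024.
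3. L. DE BRANGES, The Stone–Weierstrass theorem, *Proc. Amer. Math. Soc.* **10** (1959), 822–824.
4. Z. DARÓCZY AND ZS. PÁLES, Convexity with given infinite weight sequences, *Stochastica* **11** (1987), 5–12.
5. B. FUCHSSTEINER AND H. KÖNIG, New versions of the Hahn–Banach theorem, *in* "General Inequalities 2," Birkhäuser, Basel, 1980.
6. A. IRLE, A general minimax theorem, *Z. Oper. Res.* **29** (1985), 229–247.
7. J. KINDLER, On a minimax theorem of Terkelsen's, *Arch. Math. (Basel)* **55** (1990), 573–583.
8. T. KISS AND ZS. PÁLES, Implications between generalized convexity properties of real functions, arXiv:1507.05295, 2015.
9. H. KÖNIG, Über das von Neumannsche Minimax-Theorem, *Arch. Math. (Basel)* **19** (1968), 482–487.
10. N. KUHN, On the structure of $(s,t)$-convex functions, *in* "General Inequalities 5," pp. 161–174, Birkhäuser, Basel, 1987.
11. KY FAN, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.
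12. KY FAN, Existence theorems and extreme solutions for inequalities concerning convex functions or linear transformations, *Math. Z.* **68** (1957), 205–216.
13. KY FAN, I. GLICKSBERG, AND A. J. HOFFMAN, Systems of inequalities involving convex functions, *Proc. Amer. Math. Soc.* **8** (1957), 617–622.
14. J. MATKOWSKI AND M. PYCIA, On $(\alpha,a)$-convex functions, *Arch. Math. (Basel)* **64** (1995), 132–138.
15. J. VON NEUMANN, Various techniques used in connection with random digits, *Nat. Bur. Standards Appl. Math. Ser.* **12** (1951), 36–38.
16. K. NIKODEM AND ZS. PÁLES, On $t$-convex functions, *Real Anal. Exchange* **29** (2003/04), 219–228.
17. J-CH. POMEROL, Inequality systems and minimax theorems, *J. Math. Anal. Appl.* **103** (1984), 263–292.
18. J. B. PROLLA, "Weierstrass–Stone, the Theorem," Peter Lang, Frankfurt, 1993.
19. S. SIMONS, An upward-downward minimax theorem, *Arch. Math. (Basel)* **55** (1990), 275–279.
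20. A. STEFANESCU, A theorem of the alternative and a two-function minimax theorem, *J. Appl. Math.* **2004**, No. 2, 169–177.
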